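# Short-Step Hom-PGD over a Fixed Polytope: Optimal Exponents and the Price of Low Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Hom-PGD, introduced by Liu, Liang and Chen, maps a Euclidean ball homeomorphically to the feasible set and runs projected gradient descent on the ball. We ask how much a better homeomorphism can help when the feasible set is a fixed polytope of dimension at least two, the objective is smooth and convex, and steps stay below the usual threshold $2/L_h$ by a fixed factor.

For every such polytope we construct smooth diffeomorphisms of the ball onto inner approximations of it. The family does not depend on the objective. From every starting point, and with a step size independent of $\epsilon$, Hom-PGD then reaches accuracy $\epsilon$ in $O(\log(1/\epsilon))$ iterations for every linear objective and for almost every linear perturbation of any objective. It needs $O(\epsilon^{-1/2})$ iterations for every strongly convex objective and $O(\epsilon^{-1})$ for every convex one. No choice of homeomorphisms that is independent of the objective improves the exponents $1/2$ and $1$ for worst-case starting points.

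Our maps have distortion $O(\epsilon^{-1/2})$, and large distortion is necessary. From a constant initial gap, a map of distortion $D$ needs $\Omega(1/(\epsilon D^2))$ iterations on a linear program with a unique solution. This bound is tight up to a logarithm.

All results count iterations, with constants that depend on the polytope and the objective. Our maps cost more to evaluate than the gauge mapping.

## 1 Introduction

Hom-PGD [LLC25] replaces the minimization of $f$ over a convex body $\mathcal K$ by the minimization of $h=f\circ\psi$ over the unit ball. Its analysis gives $O(\log(1/\epsilon))$ iterations for strongly convex $f$, and $O(1/\epsilon)$ for convex $f$ under non-degeneracy assumptions. The constants improve with the bi-Lipschitz constants of $\psi$. The authors take $\psi$ to be the gauge mapping and leave open whether another homeomorphism converges faster [LLC25, Sec. 7].

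That analysis requires a nonsingular, Lipschitz Jacobian, so it cannot apply exactly to a set with corners. The remedy in [LLC25, App. B.3.2] is to smooth the gauge, at the price of an $O(\eta)$ error in the objective. The smoothness constant of $h$ then grows like $1/\eta$, and the step size must shrink with the target accuracy. This leads to the question studied here:

*On a polytope, which rates can Hom-PGD attain with the best homeomorphism, and what must that homeomorphism look like?*

**Table 1.** Iterations of short-step Hom-PGD on a fixed polytope, for the worst starting point. Upper bounds hold for each objective in the class. Lower bounds hold for some objective in it, and in the first column they assume a start with constant gap.

| Objective | Bounded distortion (Thm. 3) | Any homeomorphism (Thm. 2) | Our maps (Thm. 1) |
|---|---|---|---|
| Linear | $\Omega(\epsilon^{-1})$ | – | $O(\log(1/\epsilon))$ |
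| Non-degenerate (Def. 4.1; generic) | $\Omega(\epsilon^{-1})$ | – | $O(\log(1/\epsilon))$ |
| Strongly convex | $\Omega(\epsilon^{-1})$ | $\Omega(\epsilon^{-1/2})$ | $O(\epsilon^{-1/2})$ |
| Growth of order $p\ge2$ | $\Omega(\epsilon^{-1})$ | $\Omega(\epsilon^{-1+1/p})$ | $O(\epsilon^{-1+1/p})$ |
| Convex | $\Omega(\epsilon^{-1})$ | $\Omega(\epsilon^{-\beta})$ for each $\beta<1$ | $O(\epsilon^{-1})$ |

Our contributions are as follows.

▷ In Sec. 3, we remove all corners of a polytope at once by a square-root warp and then apply a gauge mapping. The Lipschitz constant of the resulting Jacobian stays bounded as the approximation error tends to zero.

▷ In Secs. 4.1 and 4.2, we prove the upper bounds of Table 1. They need no extra variables, no random perturbation and no special initialization.

▷ In Sec. 4.3, we prove two lower bounds. The first shows that no homeomorphism gives a linear rate for all strongly convex objectives on a polytope. The second shows that well-conditioned maps are exponentially slower than ours on linear programs.

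The closest earlier work concerns Hadamard parameterizations [LMY23, TT24, OLPW25] and general smooth lifts [LKB24]. Appendix A discusses it and credits the tools we use.

## 2 Problem Statement

We consider

$$\min_x f(x)\quad\text{s.t.}\quad x\in\mathcal K=\{x\in\mathbb R^n:\langle a_i,x\rangle\le1,\ i=1,\dots,m\},\tag{P}$$

where $n\ge2$, the $a_i$ are distinct and $\mathcal K$ is bounded. Every full-dimensional polytope has this form after a translation.

An *objective* is a differentiable convex function on $\mathbb R^n$ whose gradient is Lipschitz on $\mathcal K$. We write $f^*$ for the optimal value and $\Delta(x)=f(x)-f^*$ for the gap. An objective has *growth of order $p$* if $\Delta(x)\ge\mu\|x-x^*\|^p$ on $\mathcal K$ for a minimizer $x^*$ and some $\mu>0$. Strong convexity gives $p=2$. A linear objective with a unique minimizer has $p=1$.

Let $\mathcal B$ be the closed unit ball of $\mathbb R^n$. A *parameterization* is a homeomorphism $\psi$ of $\mathcal B$ onto a subset of $\mathcal K$. Allowing a subset accommodates smoothing and keeps every iterate feasible. If

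$$\kappa_1\|z-z'\|\le\|\psi(z)-\psi(z')\|\le\kappa_2\|z-z'\|$$

with the best constants, the *distortion* of $\psi$ is $D=\kappa_2/\kappa_1$.

Suppose that $h=f\circ\psi$ has a Lipschitz gradient on $\mathcal B$, with best constant $L_h$. Hom-PGD is the iteration

$$z_{k+1}=\Pi_{\mathcal B}\big(z_k-\alpha_k\nabla h(z_k)\big),\qquad x_k=\psi(z_k).$$

Fix $\theta\in(0,1]$ and call a step size $\alpha>0$ *short* if $\alpha L_h\le2-\theta$. Apart from the margin $\theta$, this is the range used in [LLC25]. Put $s_k=z_{k+1}-z_k$. The projection satisfies

$$\langle\nabla h(z_k)+s_k/\alpha_k,\ z-z_{k+1}\rangle\ge0\qquad(z\in\mathcal B).\tag{1}$$

Taking $z=z_k$ and using smoothness gives, for short steps,

$$h(z_k)-h(z_{k+1})\ge\frac{\theta}{2\alpha_k}\|s_k\|^2.\tag{2}$$

**Constants.** The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\mathcal K$, $f$ and $\theta$. They never depend on $\epsilon$, the step sizes, the starting point, or the parameters $\eta,\tau$ below.

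## 3 A Homeomorphism That Flattens Corners

### 3.1 Overview

Consider the corner $\{x_2\ge|x_1|\}$. The substitution $x_1=w|w|$ has a Lipschitz derivative and turns the corner into the smooth region $\{x_2\ge w^2\}$. Its derivative vanishes at $w=0$, however, so gradient descent can stall there.

We therefore regularize the derivative to be of order $|w|+\sqrt\tau$. Under a constant pull, crossing $w=0$ then takes time of order

$$\int_{-1}^1\frac{dw}{|w|+\sqrt\tau}=O(\log(1/\tau))\qquad(\tau\to0).$$

On a polytope we make this substitution across all hyperplanes $\langle a_i-a_j,x\rangle=0$ simultaneously. Their normals are usually linearly dependent, so we add the one-dimensional square roots together to form a gradient map, and invert that map.

### 3.2 Construction

Let $E$ be the list of vectors $a_i-a_j$ with $i<j$. Take $0<\eta\le\tau\le1$ with $\eta\log m\le1/2$.

*Smoothing.* Following [Nes05, LLC25], set

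$$G(x)=\eta\log\sum_i\exp\big(\langle a_i,x\rangle/\eta\big),\qquad\mathcal K_\eta=\{G\le1\}.$$

This set is convex, and $(1-\eta\log m)\mathcal K\subseteq\mathcal K_\eta\subseteq\mathcal K$.

*Warp.* For a small constant $\lambda>0$ that depends only on $\mathcal K$, set

$$\varphi(t)=\lambda\int_0^t(s^2+\tau^2)^{-1/4}\,ds,\qquad W(x)=x+\sum_{e\in E}\varphi(\langle e,x\rangle)\,e.$$

*Gauge mapping.* We will show that $W(\mathcal K_\eta)$ is star-shaped about $0$. Let $\rho(z)$ be its radius in the direction of $z$, and let $\rho_0=\frac12\operatorname{dist}(0,\partial\mathcal K)$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $[0,1/4]$ and $1$ on $[1/2,\infty)$. Define

$$\Lambda(z)=\big[\rho_0+\chi(\|z\|)(\rho(z)-\rho_0)\big]z,\qquad\psi_{\eta,\tau}=W^{-1}\circ\Lambda.$$

Thus $\Lambda$ is the gauge mapping of the warped set, made linear near the center.

The geometry of $\psi_{\eta,\tau}$ is described by the local norm

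$$\|\xi\|_x=\|\xi\|+\sum_{e\in E}\frac{|\langle e,\xi\rangle|}{\sqrt{|\langle e,x\rangle|+\eta}}.$$

**Proposition 3.1.** *The map $\psi=\psi_{\eta,\tau}$ is a $C^\infty$ diffeomorphism of $\mathcal B$ onto $\mathcal K_\eta$. With constants depending only on $\mathcal K$:*

1. *$\|\mathrm J_\psi\|\le C$, and $\mathrm J_\psi$ is $(C\tau/\eta)$-Lipschitz.*
2. *$\|\mathrm J_\psi(z)^{-1}\xi\|\le C\|\xi\|_{\psi(z)}$ for all $z\in\mathcal B$ and $\xi\in\mathbb R^n$.*
3. *The distortion of $\psi$ is at most $C/\sqrt\tau$.*

The proof is in Appendix B. The choice $\tau=1$ behaves like a smoothed gauge mapping. The choice $\tau=\eta$ makes $L_h$ bounded independently of the approximation error.

## 4 Performance Analysis

### 4.1 Landscape Analysis

The warp creates regions where $\nabla h$ is very small although the gap is large. We show that they occur only near finitely many objective values.

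Partition $\mathcal K$ into *cells* according to the signs ($+$, $0$ or $-$) of all the numbers $\langle e,x\rangle$ and $1-\langle a_i,x\rangle$. Each cell is convex and relatively open. For a given cell, let $E_0$ consist of the $e$ with $\langle e,x\rangle=0$ on it, and let $I_0$ index its active constraints. The direction space of the cell is

$$S=\{\xi:\ \langle e,\xi\rangle=0\ (e\in E_0),\ \ \langle a_i,\xi\rangle=0\ (i\in I_0)\}.$$

For each choice of signs $\omega\in\{\pm1\}^{E_0}$, the cone

$$\{u\in S^\perp:\ \omega_e\langle e,u\rangle\ge0\ (e\in E_0),\ \ \langle a_i,u\rangle\le0\ (i\in I_0)\}\tag{3}$$

is polyhedral and pointed. We call the unit generators of the extreme rays of these cones the *exits* of the cell.

**Definition 4.1.** A point $\bar x\in\mathcal K$ is *critical* if it minimizes $f$ on its cell, that is, if $\nabla f(\bar x)\perp S$. The objective is *non-degenerate* if at every critical point:

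- $\langle\nabla f(\bar x),u\rangle\ne0$ for each exit $u$;
- $f(\bar x+\xi)-f(\bar x)\ge c\|\xi\|^2$ for all small $\xi\in S$.

**Proposition 4.2.** *For every objective $f$ and Lebesgue-almost every $b\in\mathbb R^n$, the objective $f+\langle b,\cdot\rangle$ is non-degenerate.*

Each cell contributes at most one critical value. So the set $\mathcal V$ of critical values is finite, and it contains $f^*$. For $x\in\mathcal K_\eta$, define

$$\delta(x)=\operatorname{dist}(f(x),\mathcal V),\qquad\sigma(x)=\sup_{y\in\mathcal K_\eta\setminus\{x\}}\frac{\max\{\langle\nabla f(x),x-y\rangle,0\}}{\|x-y\|_x}.$$

**Lemma 4.3** (Slope bounds). *At every $x\in\mathcal K_\eta$:*

1. *$\Delta\le C(\sigma/\sqrt\eta+\eta)$.*
2. *$\delta\le C(\sigma+\eta)$.*
3. *If $f$ is linear or non-degenerate, then $\delta\le C(\sigma^2+\eta)$.*
4. *If $f$ has growth of order $p$ and $\Delta\le c$, then $\Delta\le C\sigma\,(\Delta^{1/(2p)}+\sqrt\eta)+C\eta$.*

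Both results are proved in Appendix C.

### 4.2 Convergence Analysis

**Theorem 1.** *Let $f$ be an objective. For every sufficiently large $C_1$ there are $C_2,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, $\eta=\epsilon/C_1$ and $\tau\in[\eta,1]$. Run Hom-PGD with $\psi_{\eta,\tau}$, any $z_0\in\mathcal B$ and any constant short step $\alpha$. Then $\Delta(x_k)\le\epsilon$ for all $k\ge C_2(1+1/\alpha)R(\epsilon)$, where*

$$R(\epsilon)=\begin{cases}\log(1/\epsilon)&\text{if $f$ is linear or non-degenerate},\\ \epsilon^{-1+1/p}&\text{if $f$ has growth of order $p\ge2$},\\ \epsilon^{-1}&\text{in general.}\end{cases}$$

*The step $\alpha=\eta/(C_2\tau)$ is short. In particular, for $\tau=\eta$, a step size independent of $\epsilon$ gives accuracy $\epsilon$ in $O(R(\epsilon))$ iterations.*

*Proof Intuition.* Each iteration lowers the objective by at least $c\alpha\sigma^2$. For a non-degenerate objective, Lemma 4.3 gives $\sigma^2\ge c(\delta+\eta)$ away from the optimal value. Each non-optimal critical value is therefore crossed in time of order $\int d\delta/(\delta+\eta)$, which is logarithmic. Since the objective decreases, no value is crossed twice. See Appendix D.

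### 4.3 Lower Bounds

The first lower bound places no condition on the distortion, and it lets each objective use its own step sizes.

**Theorem 2.** *Let $p\ge2$, and let $u,v$ be vertices of $\mathcal K$ at maximal distance. Put $f_u(x)=\|x-u\|^p$ and $f_v(x)=\|x-v\|^p$. There are $c,\epsilon_0>0$, depending only on $\mathcal K,p,\theta$, such that the following holds for $0<\epsilon\le\epsilon_0$.*

*Let $\psi$ be any parameterization, possibly depending on $\epsilon$, for which $f_u\circ\psi$ and $f_v\circ\psi$ have Lipschitz gradients. Then for one of the two objectives there is a starting point from which every sequence of short steps needs at least $c\,\epsilon^{-1+1/p}$ iterations to reach gap $\epsilon$.*

*Proof Intuition.* The function $f_u$ has a sharp maximum at $v$. Smoothness of $f_u\circ\psi$ thus forces $\psi$ to slow down along the sphere as it approaches $v$. This delays the minimization of $f_v$. See Appendix E.1.

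For $p=2$ both objectives have condition number one. So the linear rate of [LLC25, Thm. 2] does not extend to any polytope with $n\ge2$. Letting $p\to\infty$ shows that the exponent $1$ for convex objectives is also optimal.

**Theorem 3.** *Let the objective $f$ be $M$-Lipschitz on $\mathcal K$ and satisfy $\Delta(x)\ge\mu\|x-x^*\|$ there. Let $\psi$ be a parameterization of distortion $D$ for which $h$ has a Lipschitz gradient. If $\Delta(x_0)\ge\Delta_0\ge2\epsilon$ and $\alpha_kL_h\le2$ for all $k$, then reaching gap $\epsilon$ takes at least*

$$\frac{\mu^2\Delta_0}{36\,M^2}\cdot\frac1{\epsilon D^2}$$

*iterations.*

*Proof Intuition.* Under a map of low distortion, $h$ looks like an absolute value along the sphere near its minimizer. Rounding that kink to within $\epsilon$ makes $L_h$ large. See Appendix E.2.

**Corollary 4.4** (Distortion versus iterations). *Fix a linear objective with a unique minimizer, and let $D\ge C$ and $\epsilon\le c$. Consider parameterizations of distortion at most $D$ whose image contains $\frac12\mathcal K$. With the best such map and the best short steps, the number of iterations from the worst starting point lies between*

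$$c\Big(1+\frac1{\epsilon D^2}\Big)\qquad\text{and}\qquad C\Big(1+\frac1{\epsilon D^2}\Big)\log\frac1\epsilon.$$

*Proof.* For the lower bound, apply Theorem 3 with $x_0=0$, and note that at least one iteration is needed. For the upper bound, apply Proposition 3.1(3) and Theorem 1 with $\tau=\max\{\eta,C/D^2\}$. ∎

## 5 Discussions

**Which constant to optimize.** The bounds in [LLC25] suggest choosing $\psi$ with good bi-Lipschitz constants. At high accuracy on a polytope, this choice is costly. Theorem 3 applies to every smoothing of the gauge mapping that keeps the distortion bounded. A logarithmic iteration count forces $D\ge c\,(\epsilon\log(1/\epsilon))^{-1/2}$, and $\psi_{\eta,\eta}$ attains this up to a factor $O(\sqrt{\log(1/\epsilon)})$.

**Why a new analysis is needed.** Bounds based on hidden convexity [FHH23, LLC25] charge every iteration for the smallest singular value of $\mathrm J_\psi$. For $\psi_{\eta,\eta}$ that value is of order $\sqrt\eta$, so those bounds remain polynomial in $1/\epsilon$. Lemma 4.3 shows instead that slow progress is confined to short intervals of objective values.

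## 6 Conclusion and Limitations

On a fixed polytope, the optimal exponents for short-step Hom-PGD are $1/2$ for strongly convex objectives and $1$ for convex ones. Linear and generic objectives admit a logarithmic iteration count. On linear programs with a unique solution, that count requires an ill-conditioned map.

The results have three limitations.

1. The constants in Theorem 1 depend on the individual objective and polytope. We do not bound them in terms of the dimension or uniformly over a function class.
2. Evaluating $\psi_{\eta,\tau}$ uses the explicit constraints, scalar root finding, and unconstrained strongly convex minimization to invert $W$. We do not claim the $O(n^2)$ cost per iteration of [LLC25].
3. The lower bounds do not cover momentum, long steps, or maps that change during the run. Theorem 2 also uses a worst-case starting point.

## A Related Work

**Squared variables.** The Hadamard map sends a sphere onto the simplex [LMY23]. For general polyhedra its domain is an algebraic variety that may be singular [TT24]. These maps are not injective, and they create saddle points. The dependence of their local growth on strict complementarity is studied in [OLPW25], and [Din26] studies growth for Burer–Monteiro factorizations. The idea of squaring, and the slowdown it causes at a degenerate minimizer, come from this literature. Theorem 2 shows that no homeomorphism of the ball avoids the slowdown. Theorem 1 gives rates from every start, on any polytope, using a ball of the same dimension.

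**General lifts.** A smooth lift from a manifold preserves first-order stationarity at a point only if the tangent cone there is a linear space [LKB24, Thm. 2.4]. That obstruction is qualitative and concerns exact lifts. Ours are quantitative and allow approximation. Making a map flat along a stratum in order to gain smoothness is also a known device in real geometry [OS17].

**Other gauge methods.** Radial duality [Gri24] and the accelerated methods of [LG23] use gauges in algorithms other than Hom-PGD. Our lower bounds do not apply to them.

**Tools.** We use the bound on weighted pseudoinverses of [Ste89, Tod90] and Glaeser's inequality [Gla63]. Pairing sufficient decrease with a slope bound at the next iterate follows [ABS13]. Non-degeneracy under generic linear perturbations is a standard theme; see [DIL16].

## B Proof of Proposition 3.1

Write $t_e=\langle e,x\rangle$ and $d_e=\varphi'(t_e)$. Direct calculation gives

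$$|\varphi''|\le\frac{(\varphi')^3}{2\lambda^2},\qquad|\varphi(t)|\le2\lambda\sqrt{|t|},\qquad|\varphi(t)-t\varphi'(t)|\le2\lambda\sqrt{|t|}.$$

Fix $\lambda>0$ so small that

$$2\lambda\,\max_i\|a_i\|\cdot\max_{x\in\mathcal K}\sum_e\|e\|\sqrt{|t_e|}\le\tfrac14.\tag{4}$$

**Step 1: the inverse warp has bounded second derivatives.** The Jacobian of $W$ is

$$A=I+\sum_ed_e\,ee^\top\succeq I.$$

So $W$ is the gradient of a smooth strongly convex function, and hence a diffeomorphism of $\mathbb R^n$. Also $W(0)=0$ and $\|W(x)\|\ge\|x\|$.

We use the following theorem [Ste89, Tod90]: *if $P$ has full column rank, then $(P^\top QP)^{-1}P^\top Q$ is bounded uniformly over all positive definite diagonal matrices $Q$.* Let the rows of $P$ be the vectors $e\in E$, with weights $d_e$, and the standard basis vectors, with weights $1$. Then $P^\top QP=A$, and the column indexed by $e$ gives

$$\|A^{-1}e\|\le C/d_e.\tag{5}$$

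Let $V=W^{-1}$. At $w=W(x)$ we have $V'=A^{-1}$ and

$$V''[\xi,\zeta]=-\sum_e\varphi''(t_e)\,\langle A^{-1}e,\xi\rangle\,\langle A^{-1}e,\zeta\rangle\,A^{-1}e.$$

By (5) and the bound on $\varphi''$, we get $\|V''\|\le C$.

**Step 2: curvature of the warped set.** Let $\Gamma=G\circ V$, so that $W(\mathcal K_\eta)=\{\Gamma\le1\}$. Let $\pi$ be the probability vector with $\pi_i\propto\exp(\langle a_i,x\rangle/\eta)$. Then

$$\nabla G=\sum_i\pi_ia_i,\qquad\nabla^2G=\frac1\eta\sum_{i<j}\pi_i\pi_j(a_i-a_j)(a_i-a_j)^\top.$$

In particular $\|\nabla\Gamma\|\le C$. For $e=a_i-a_j$ we have $\pi_i\pi_j\le\exp(-|t_e|/\eta)$. By (5), $\|A^{-1}e\|^2\le C(|t_e|+\tau)$. Hence

$$\|\nabla^2\Gamma\|\le\|A^{-1}\nabla^2G\,A^{-1}\|+C\le\frac C\eta\sum_e(|t_e|+\tau)\exp(-|t_e|/\eta)+C\le\frac{C\tau}\eta.$$

**Step 3: the warped set is star-shaped.** Suppose that $\Gamma(w)=1$, and let $x=V(w)$. Convexity gives $\langle\nabla G(x),x\rangle\ge G(x)-G(0)\ge1/2$. Moreover,

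$$A^{-1}w=x+A^{-1}\sum_e\big(\varphi(t_e)-t_e\varphi'(t_e)\big)e.$$

By (4),

$$\langle\nabla\Gamma(w),w\rangle=\langle\nabla G(x),A^{-1}w\rangle\ge\tfrac14.\tag{6}$$

We have $\Gamma(0)\le1/2$, and $\{\Gamma\le1\}$ is bounded. By (6), $\Gamma$ crosses the level $1$ exactly once on each ray from the origin. So $\rho$ is well defined, and $\rho_0\le\rho\le C$. Differentiate $\Gamma(\rho(z)z/\|z\|)=1$ implicitly, using (6) and Step 2. This shows that $\rho$ is smooth, with

$$\|\nabla\rho\|\le C,\qquad\|\nabla^2\rho\|\le C\tau/\eta\qquad(1/4\le\|z\|\le1).$$

**Step 4: composition.** Write $\Lambda(z)=q(z)z$. Then $q\ge\rho_0$ and $\langle\nabla q,z\rangle\ge0$. So $\Lambda$ is strictly increasing along rays and maps $\mathcal B$ bijectively onto $W(\mathcal K_\eta)$. Both

$$\mathrm J_\Lambda=qI+z\nabla q^\top\qquad\text{and}\qquad\mathrm J_\Lambda^{-1}=\frac1q\Big(I-\frac{z\nabla q^\top}{q+\langle\nabla q,z\rangle}\Big)$$

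are bounded by $C$, and $\|\Lambda''\|\le C\tau/\eta$. Together with Step 1, this proves the diffeomorphism claim and part 1.

Finally,

$$\|\mathrm J_\psi^{-1}\xi\|\le C\|A\xi\|\le C\min\{\|\xi\|_x,\ \tau^{-1/2}\|\xi\|\}.$$

This is part 2. Since $\mathcal K_\eta$ is convex, $\psi^{-1}$ is $C\tau^{-1/2}$-Lipschitz, which gives part 3. ∎

## C Landscape Analysis

### C.1 Proof of Proposition 4.2

It suffices to treat one cell $Z$, with direction space $S$. For $q\in S$, define the finite convex function

$$F(q)=\max_{x\in\overline Z}\ \big(\langle q,x\rangle-f(x)\big).$$

By Alexandrov's theorem [EG15], a finite convex function has a second-order expansion almost everywhere. So for almost every $q$ there is $M>0$ such that

$$F(q+q')\le F(q)+\langle\nabla F(q),q'\rangle+M\|q'\|^2$$

for all small $q'\in S$.

Fix such a $q$. Write $b=-q+b'$ with $b'\in S^\perp$, and put $f_b=f+\langle b,\cdot\rangle$. A critical point $\bar x\in Z$ of $f_b$ attains the maximum in $F(q)$. Its projection onto $S$ is therefore $\nabla F(q)$. So $\bar x$ is unique and depends only on $q$.

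For $x\in Z$ and small $q'$,

$$f_b(x)-f_b(\bar x)\ge\langle q',x\rangle-F(q+q')+F(q)\ge\langle q',x-\bar x\rangle-M\|q'\|^2.$$

Taking $q'=(x-\bar x)/(2M)$ gives quadratic growth near $\bar x$.

For each exit $u$, the equation $\langle\nabla f(\bar x)+b',u\rangle=0$ excludes only a hyperplane of vectors $b'\in S^\perp$. Fubini's theorem completes the proof. ∎

### C.2 Proof of Lemma 4.3

For $y\in\mathcal K$, the point $y'=(1-\eta\log m)y$ lies in $\mathcal K_\eta$. It satisfies $\|y-y'\|\le C\eta$ and $\|y-y'\|_x\le C\sqrt\eta$. Hence

$$\langle\nabla f(x),x-y\rangle\le\sigma\,\big(\|x-y\|_x+C\sqrt\eta\big)+C\eta\qquad(y\in\mathcal K).\tag{7}$$

Take $y$ to be a minimizer and use $\|x-y\|_x\le C/\sqrt\eta$. By convexity, this proves part 1.

By compactness of $\mathcal K$, it suffices to prove parts 2 and 3 in a neighborhood $U$ of each $\bar x\in\mathcal K$, with $U$ and the constants independent of $\eta$. We use the notation of Sec. 4.1 for the cell of $\bar x$, and shrink $U$ as needed. For $e\notin E_0$, the number $|\langle e,x\rangle|$ is bounded below on $U$. So

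$$\|\xi\|_x\le C\|\xi\|+\sum_{e\in E_0}\frac{|\langle e,\xi\rangle|}{\sqrt{|\langle e,x-\bar x\rangle|+\eta}}\qquad(x\in U\cap\mathcal K_\eta).\tag{8}$$

**Case 1: $\bar x$ is not critical.** Choose $\xi\in S$ with $\langle\nabla f(\bar x),\xi\rangle<0$ and with $\bar x+\xi$ in the cell. For $x\in U\cap\mathcal K_\eta$ we have $x+\xi\in\mathcal K$, $\langle\nabla f(x),\xi\rangle\le-c$ and $\|\xi\|_x\le C$. Then (7) gives $\sigma+\eta\ge c$. Since $\delta$ is bounded, parts 2 and 3 follow.

**Case 2: $\bar x$ is critical.** Now $\delta(x)\le|f(x)-f(\bar x)|$. The component of $x-\bar x$ in $S^\perp$ lies in one of the cones (3). Thus

$$x-\bar x=\xi+\sum_jt_ju_j,\qquad\xi\in S,\quad t_j\ge0,$$

where the $u_j$ are exits of that one cone. Put $t=\sum_jt_j$. Since the cone is pointed, $\|\xi\|+t\le C\|x-\bar x\|$.

The points $x\pm t_ju_j$ and $x-\xi$ lie in $\mathcal K$. Indeed, they satisfy the constraints in $I_0$ by (3), and the other constraints because $U$ is small.

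For each $e\in E_0$, the nonzero numbers $\langle e,u_j\rangle$ have a common sign. So $|\langle e,x-\bar x\rangle|\ge t_j|\langle e,u_j\rangle|$, and (8) yields

$$\|t_ju_j\|_x\le C\sqrt{t_j},\qquad\|\xi\|_x\le C\|\xi\|,\qquad\|x-\bar x\|_x\le C\sqrt{\|x-\bar x\|}.$$

Suppose that $\langle\nabla f(\bar x),u_j\rangle\ne0$. Then $|\langle\nabla f(x),u_j\rangle|\ge c$ on $U$. Applying (7) to the appropriate one of $x\pm t_ju_j$ gives $ct_j\le C\sigma(\sqrt{t_j}+\sqrt\eta)+C\eta$. Therefore

$$t_j\le C(\sigma^2+\eta)\qquad\text{whenever }\langle\nabla f(\bar x),u_j\rangle\ne0.\tag{9}$$

Since $\nabla f(\bar x)\perp S$, it follows that

$$|\langle\nabla f(\bar x),x-\bar x\rangle|\le C(\sigma^2+\eta).\tag{10}$$

*General objectives.* By convexity and (10), $f(\bar x)-f(x)\le C(\sigma^2+\eta)$. By convexity and (7) with $y=\bar x$,

$$f(x)-f(\bar x)\le C\sigma\big(\sqrt{\|x-\bar x\|}+\sqrt\eta\big)+C\eta.\tag{11}$$

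These two bounds prove part 2 when $\sigma\le1$. When $\sigma>1$ it holds because $\delta$ is bounded.

*Linear objectives.* Here (10) is already part 3.

*Non-degenerate objectives.* Here (9) applies to every $j$, so $t\le C(\sigma^2+\eta)$. Convexity and quadratic growth give $\langle\nabla f(\bar x+\xi),\xi\rangle\ge c\|\xi\|^2$. Using the Lipschitz gradient and (7) with $y=x-\xi$, we obtain

$$c\|\xi\|^2-Ct\|\xi\|\le\langle\nabla f(x),\xi\rangle\le C\sigma(\|\xi\|+\sqrt\eta)+C\eta.$$

Hence $\|\xi\|^2\le C(\sigma^2+\eta)$. Smoothness now gives

$$|f(x)-f(\bar x)|\le C(t+\|\xi\|^2)\le C(\sigma^2+\eta),$$

which is part 3.

For part 4, take $\bar x=x^*$. Growth gives $\|x-x^*\|\le C\Delta^{1/p}$, so $x\in U$ once $\Delta\le c$. Substituting this bound in (11) finishes the proof. ∎

## D Proof of Theorem 1

Proposition 3.1(1) and the chain rule give $L_h\le C\tau/\eta$. So the stated step is short when $C_2$ is large.

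**Progress in one iteration.** Let $y\in\mathcal K_\eta$. The segment from $x_{k+1}$ to $y$ lies in $\mathcal K_\eta$. Its preimage is a curve in $\mathcal B$ with initial velocity

$$\zeta=\mathrm J_\psi(z_{k+1})^{-1}(y-x_{k+1}).$$

By (1), $\langle\nabla h(z_k)+s_k/\alpha,\zeta\rangle\ge0$. With Proposition 3.1(2), this gives

$$\langle\nabla f(x_{k+1}),x_{k+1}-y\rangle=-\langle\nabla h(z_{k+1}),\zeta\rangle\le\Big(L_h+\frac1\alpha\Big)\|s_k\|\|\zeta\|\le\frac C\alpha\|s_k\|\,\|y-x_{k+1}\|_{x_{k+1}}.$$

So $\sigma(x_{k+1})\le C\|s_k\|/\alpha$. By (2),

$$f(x_k)-f(x_{k+1})\ge c\,\alpha\,\sigma(x_{k+1})^2.$$

Suppose that $\sigma^2\ge q>0$ whenever the objective value lies in a given interval of length $\ell$. Since the values decrease, the number of iterates with value in that interval is at most

$$1+\frac{C\ell}{\alpha q}.\tag{12}$$

Choose a constant $\Delta_1\in(0,1)$ small enough for Lemma 4.3(4), when that part applies, and less than half the distance from $f^*$ to any other critical value.

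**Phase 1: $\Delta\ge\Delta_1$.** For small $\eta$, Lemma 4.3(1) gives $\sigma^2\ge c\eta$. Parts 2 and 3 then give

$$\sigma^2\ge c(\delta^2+\eta)\ \text{ in general},\qquad\sigma^2\ge c(\delta+\eta)\ \text{ for linear or non-degenerate }f.$$

Split the objective values into the sets $\{\delta\le r_0\}$ and $\{r<\delta\le2r\}$ for $r=r_0,2r_0,4r_0,\dots$. Each set is a union of at most $2|\mathcal V|$ intervals, of length $O(r_0)$ or $O(r)$ respectively.

- For linear or non-degenerate $f$, take $r_0=\eta$. By (12), each of the $O(\log(1/\eta))$ sets holds $O(1+1/\alpha)$ iterates.
- In general, take $r_0=\sqrt\eta$. The set at scale $r$ holds $O(1+1/(\alpha r))$ iterates. The total is $O((1+1/\alpha)\eta^{-1/2})$.

**Phase 2: $C_1\eta<\Delta<\Delta_1$.** Here $\delta=\Delta$. If $C_1$ is large, the terms $C\eta$ in Lemma 4.3 can be absorbed into the left-hand sides. Also $\sqrt\eta\le\Delta^{1/(2p)}$. We obtain $\sigma^2\ge c\Delta^\beta$, with $\beta=1$, $\beta=2-1/p$ and $\beta=2$ in the three cases of the theorem.

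By (12), at most $1+Cr^{1-\beta}/\alpha$ iterates of this phase have gap in $(r,2r]$. Summing over $r=\epsilon,2\epsilon,4\epsilon,\dots$ gives $O((1+1/\alpha)R(\epsilon))$.

Since $1-1/p\ge1/2$, the count from Phase 1 is also $O((1+1/\alpha)R(\epsilon))$ in each case. ∎

## E Lower Bounds

### E.1 Proof of Theorem 2

Rescale so that $\|u-v\|=1$. Let $c_0\le1/2$ be half the least distance between two vertices of $\mathcal K$.

Every vertex $w$ satisfies $\|w-u\|\le1$, so

$$\langle v-u,v-w\rangle\ge\tfrac12\|w-v\|^2\ge c_0\|w-v\|.$$

By convexity, $\langle v-u,v-x\rangle\ge c_0\|x-v\|$ for all $x\in\mathcal K$. Also

$$1-f_u(x)\ge1-\|x-u\|^2=2\langle v-u,v-x\rangle-\|x-v\|^2.$$

Together with $1-a^p\le p(1-a)$ for $a\in[0,1]$, this gives, for $x\in\mathcal K$,

$$0\le1-f_u(x)\le p\|x-v\|,\qquad1-f_u(x)\ge c_0\|x-v\|\ \text{ if }\|x-v\|\le c_0.\tag{13}$$

The same holds with $u$ and $v$ exchanged.

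Write $h_u=f_u\circ\psi$ and $h_v=f_v\circ\psi$. By symmetry, assume $L:=L_{h_v}\ge L_{h_u}$. Put

$$r=\epsilon^{1/p},\qquad g=1-h_u,\qquad b(z)=\|\psi(z)-v\|.$$

We may assume that there are points $z_u,z_v$ with $h_u(z_u)\le\epsilon$ and $h_v(z_v)\le\epsilon$. Otherwise one of the objectives never reaches gap $\epsilon$. We show that $f_v$ is slow.

**Step 1: $L\ge c$ and $\|\nabla g\|\le CL$.** By (13), the function $g-h_v$ is at most $pr$ at both $z_u$ and $z_v$. Its gradient is $2L$-Lipschitz and $\|z_u-z_v\|\le2$. So it is at most $pr+L$ on the segment between these points.

For small $\epsilon$, the continuous function $b$ takes the value $c_0/2$ on that segment. At such a point,

$$g-h_v\ge c_0^2/2-(c_0/2)^p\ge c_0^2/4.$$

Hence $L\ge c_0^2/8$ for small $\epsilon$. Since $0\le g\le1$, we have $\|\nabla g(0)\|\le1+L/2$. Therefore $\|\nabla g\|\le CL$ on $\mathcal B$.

**Step 2: the starting point.** By invariance of domain, $\psi$ maps the open ball onto an open subset of $\mathbb R^n$. This subset lies in $\mathcal K$, so it omits $v$. Consequently $b$ attains both its minimum and its maximum on $\partial\mathcal B$.

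The minimum is at most $r$ and the maximum is at least $1-r$. The sphere is connected because $n\ge2$. So there is $z_0\in\partial\mathcal B$ with $b(z_0)=2pr/c_0$. Put $g_0=g(z_0)$. By (13),

$$h_v(z_0)\le C\epsilon,\qquad2pr\le g_0\le Cr,\qquad g(z)\le g_0/2\ \text{ whenever }h_v(z)\le\epsilon.$$

**Step 3: all $\epsilon$-solutions are far from $z_0$.** Glaeser's inequality states that a nonnegative function $\phi$ on $\mathbb R$ with $M$-Lipschitz derivative satisfies $(\phi')^2\le2M\phi$. It follows by minimizing the quadratic upper bound on $\phi$.

Apply it to $g$ along the great circles through $z_0$. By Step 1 we may take $M=CL$. So the tangential part of $\nabla g(z_0)$ has norm at most $C\sqrt{Lg_0}$.

For the normal part, take $t=\sqrt{g_0/L}\le1$ in

$$0\le g((1-t)z_0)\le g_0-t\langle\nabla g(z_0),z_0\rangle+Lt^2/2.$$

This gives $\langle\nabla g(z_0),z_0\rangle\le\frac32\sqrt{Lg_0}$. Every $z\in\mathcal B$ satisfies $\langle z-z_0,z_0\rangle\le0$, so

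$$g(z)\ge g_0-C\sqrt{Lg_0}\,\|z-z_0\|-\tfrac L2\|z-z_0\|^2.$$

Thus $h_v(z)\le\epsilon$ implies $\|z-z_0\|^2\ge cg_0/L\ge cr/L$.

**Step 4: counting iterations.** Suppose that $h_v(z_T)\le\epsilon$. By the Cauchy–Schwarz inequality, (2) and $\alpha_k\le2/L$,

$$\frac{cr}L\le\|z_T-z_0\|^2\le T\sum_{k<T}\|s_k\|^2\le\frac{4T}{\theta L}\,h_v(z_0)\le\frac{CT\epsilon}L.$$

Hence $T\ge cr/\epsilon=c\,\epsilon^{-1+1/p}$. ∎

### E.2 Proof of Theorem 3

Suppose that gap $\epsilon$ is reached after $T\ge1$ iterations. Put $H=M\kappa_2$, which is a Lipschitz constant for $h$.

Iteration $k$ lowers $h$ by at most $\alpha_kH^2$, and the total decrease is at least $\Delta_0/2$. Since $\alpha_kL_h\le2$, we get $L_h\le4H^2T/\Delta_0$. The ball has diameter $2$, so also $H\ge\Delta_0/4$. Together these give

$$L_h+H\le8H^2T/\Delta_0.\tag{14}$$

Since $f$ is differentiable and has growth of order one, $x^*$ lies on $\partial\mathcal K$. So $f$ has no local minimizer in the interior of $\mathcal K$. By invariance of domain, $h$ attains its minimum at a point $z^*\in\partial\mathcal B$. There $\nabla h(z^*)$ is parallel to $z^*$, and

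$$\mu\|\psi(z^*)-x^*\|\le h(z^*)-f^*\le\epsilon.$$

Put $t=3\epsilon/(\mu\kappa_1)$. If $t\le2$, choose $z\in\partial\mathcal B$ with $\|z-z^*\|=t$. Then $\langle z^*,z-z^*\rangle=-t^2/2$. Growth and smoothness give

$$\epsilon=\mu\kappa_1t-2\epsilon\le h(z)-h(z^*)\le\tfrac12(L_h+H)t^2.$$

So $L_h+H\ge2\mu^2\kappa_1^2/(9\epsilon)$. By (14),

$$T\ge\frac{\Delta_0\,\mu^2\kappa_1^2}{36\,\epsilon H^2}=\frac{\mu^2\Delta_0}{36M^2\epsilon D^2}.$$

If $t>2$, then $\mu\kappa_1<3\epsilon/2$. Since $H\ge\Delta_0/4$, the claimed bound is less than $\epsilon/\Delta_0<1\le T$. ∎
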